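# A Short Proof for the Optimal Center of the Kite in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function on a compact interval whose difference quotients lie in $[L,U]$, where $L<0<U$. Vinkó, Lagouanelle and Csendes proved for smooth $f$ that exactly one center balances the two lower bounds of their kite, and that this center is optimal. This note gives a short proof without differentiation. The function is written as $g-h$, with explicit nondecreasing $g$ and $h$, so that the linear boundary value bound on every subinterval $[s,t]$ becomes $g(s)-h(t)$. The same identity gives the comparison with the older forms. It also shows that the optimal kite is isotone if the derivative enclosure is isotone, and that its error is at most half that of the linear boundary value form.

**Keywords:** inclusion function, interval global optimization, kite, centered form, difference of monotone functions.

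## 1. Introduction

Interval branch-and-bound methods solve the problem

$$\min_{x\in X} f(x)$$

by computing lower bounds for $f$ on subintervals of $X$. The kite of Vinkó, Lagouanelle and Csendes [8] is such a bound for functions of one variable. It uses an enclosure of the derivative and three function values, taken at the endpoints and at a freely chosen center. The main theorem of [8], Theorem 1, identifies an optimal center.

The proof in [8] differentiates the two bounds that form the kite, determines the signs of their derivatives and of their difference at the endpoints, and compares centers in two cases. Separate arguments treat the comparison with the older forms (four cases) and isotonicity (a figure). Here all three results follow from one observation: *the linear boundary value bound is a nondecreasing function of the left endpoint minus a nondecreasing function of the right endpoint.* No result of [8], or of any other paper, is assumed.

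Writing a function as a difference of monotone functions goes back to Jordan [2]. The bound $g(s)-h(t)$ is standard in monotonic optimization [7], and related decompositions are built from derivative bounds in [9]. Balancing a falling bound against a rising one is the idea of Baumann [1] and of [8], and it is kept here. The contribution of this note is the particular decomposition that reproduces the kite exactly. Kites with several cuts are studied in [3]. That text was not available to me, so the proofs are compared with those of [8].

Throughout, arithmetic is exact, $Y=[a,b]$, and $L<0<U$. The symbols $f(Y)$, $\underline f(Y)$ and $\mathrm w(Y)$ denote the range of $f$ on $Y$, its minimum, and the width of $Y$. Until Subsection 3.3 the only assumption on $f$ is

$$L(t-s)\le f(t)-f(s)\le U(t-s)\qquad(a\le s\le t\le b). \tag{1}$$

By the mean value theorem, this covers the setting of [8], where $f$ is continuously differentiable and $f'(Y)\subseteq[L,U]$.

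## 2. The older forms and a monotone decomposition

### 2.1. Centered and linear boundary value forms

The centered form with center $c\in Y$ has the lower bound

$$\underline F_{CF}(Y,c)=\min\{f(c)+U(a-c),\ f(c)+L(b-c)\}.$$

Baumann [1] chooses the center $c^-=(aU-bL)/(U-L)$, at which the two entries agree.

For $s\le t$ in $Y$, the lines $y=f(s)+L(x-s)$ and $y=f(t)+U(x-t)$ meet at the height

$$m(s,t)=\frac{Uf(s)-Lf(t)+LU(t-s)}{U-L}. \tag{2}$$

The lower bound of the linear boundary value form [4] is $\underline F_{LBVF}(Y)=m(a,b)$.

### 2.2. Separation of the endpoints

Define

$$g(x)=\frac{U}{U-L}\bigl(f(x)-Lx\bigr),\qquad h(x)=\frac{-L}{U-L}\bigl(Ux-f(x)\bigr).$$

**LEMMA 1.** *Under (1), the functions $g$ and $h$ are continuous and nondecreasing, and*

$$m(s,t)=g(s)-h(t),\qquad f(x)=g(x)-h(x),\qquad x=\frac{g(x)}{U}+\frac{h(x)}{-L}. \tag{3}$$

*Moreover, $g+h$ is strictly increasing.*

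*Proof.* Condition (1) says that $f(x)-Lx$ and $Ux-f(x)$ are nondecreasing, and it makes $f$ continuous. The identities follow by substitution. By the last one, $g$ and $h$ cannot both take the same value at $s$ as at $t$ when $s<t$. Hence $g+h$ is strictly increasing. □

## 3. The kite

### 3.1. Comparison with the older forms

The kite with center $c\in Y$ is defined in [8] by

$$\underline F_K(Y,c)=\min\{y_R(c),y_T(c)\},\qquad y_R(c)=m(a,c),\quad y_T(c)=m(c,b).$$

By Lemma 1,

$$y_R(c)=g(a)-h(c),\qquad y_T(c)=g(c)-h(b). \tag{4}$$

**PROPOSITION 1** ([8, Proposition 2]). *Under (1), every $c\in Y$ satisfies*

$$\max\{\underline F_{LBVF}(Y),\underline F_{CF}(Y,c)\}\le\underline F_K(Y,c)\le\underline f(Y).$$

*Proof.* Since $g$ and $h$ are nondecreasing,

$$[s',t']\subseteq[s,t]\quad\Longrightarrow\quad m(s,t)\le m(s',t'). \tag{5}$$

Each $x\in Y$ lies in $[a,c]$ or in $[c,b]$. Thus $m(a,b)\le\underline F_K(Y,c)\le m(x,x)=f(x)$.

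The last identity in (3) and monotonicity give $g(c)-g(a)\le U(c-a)$ and $h(b)-h(c)\le -L(b-c)$. By (3) and (4), these inequalities read $y_R(c)\ge f(c)+U(a-c)$ and $y_T(c)\ge f(c)+L(b-c)$. □

### 3.2. The optimal center

The main theorem needs only Lemma 1.

**THEOREM 1** ([8, Theorem 1]). *Let $L<0<U$ and let $f$ satisfy (1).*

1. *Exactly one point $c^*\in[a,b]$ satisfies $y_R(c^*)=y_T(c^*)$.*
2. *This point maximizes $\underline F_K(Y,\cdot)$ on $[a,b]$.*

*Proof.* By (4), the equation $y_R(c)=y_T(c)$ is

$$(g+h)(c)=g(a)+h(b). \tag{6}$$

The right side lies between $(g+h)(a)$ and $(g+h)(b)$, and $g+h$ is continuous and strictly increasing. So (6) has exactly one solution $c^*$. For every $c\in Y$, (4) now gives

$$\underline F_K(Y,c^*)-\underline F_K(Y,c)=\max\{h(c)-h(c^*),\ g(c^*)-g(c)\}\ge0, \tag{7}$$

since the first entry is nonnegative for $c\ge c^*$ and the second for $c\le c^*$. □

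Identity (7) also identifies all the maximizers. A point $c>c^*$ is one exactly when $h$ is constant on $[c^*,c]$, that is, when $f$ is affine with slope $U$ there. A point $c<c^*$ is one exactly when $f$ is affine with slope $L$ on $[c,c^*]$. In particular, the maximizer is unique if all difference quotients lie in the open interval $(L,U)$.

**COROLLARY 1** ([8, Corollary 1]). *Under (1), $\underline F_{CF}(Y,c^-)\le\underline F_K(Y,c^*)$.*

*Proof.* By Proposition 1 and Theorem 1, the value $\underline F_K(Y,c^-)$ lies between the two. □

### 3.3. Isotonicity and convergence

Let $f$ now be differentiable on a compact interval $X$. Let $F'$ be an inclusion function of $f'$, so that $f'(Y)\subseteq F'(Y)$ for all compact intervals $Y\subseteq X$. The kite inclusion function $F_K$ is defined as follows.

- If $F'(Y)=[L,U]$ with $L<0<U$, the lower endpoint of $F_K(Y)$ is $\underline F_K(Y,c^*)$. The upper endpoint is the negative of the corresponding bound for $-f$, formed with the slope bounds $[-U,-L]$.
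- Otherwise $f$ is monotone on $Y$, and $F_K(Y)=f(Y)$.

Proposition 1 shows that $f(Y)\subseteq F_K(Y)$. An interval function $F$ is *isotone* if $Y\subseteq Z$ implies $F(Y)\subseteq F(Z)$.

**THEOREM 2** ([8, Theorem 2]). *If $F'$ is isotone, then so is $F_K$.*

*Proof.* Let $Y\subseteq Z$ and $F'(Y)=[L_1,U_1]\subseteq[L,U]=F'(Z)$. If $0$ is not interior to $F'(Y)$, then $F_K(Y)=f(Y)\subseteq f(Z)\subseteq F_K(Z)$. So assume $L\le L_1<0<U_1\le U$. It suffices to compare lower endpoints, since the same argument applies to $-f$.

By (1), the falling and the rising line that define $m(s,t)$ meet at an abscissa in $[s,t]$. Therefore

$$m(s,t)=\min_{s\le x\le t}\max\{f(s)+L(x-s),\ f(t)+U(x-t)\}.$$

Replacing $L,U$ by $L_1,U_1$ lowers neither line on $[s,t]$. Hence $m_1(s,t)\ge m(s,t)$ for $s\le t$ in $Y$, where $m_1$ is (2) formed with $L_1,U_1$.

Let $d$ be the point of $Y$ nearest to the optimal center $c_Z^*$ of $Z$. Each of the two pieces into which $d$ cuts $Y$ lies in one of the two pieces into which $c_Z^*$ cuts $Z$. Theorem 1 on $Y$, the inequality $m_1\ge m$, and (5) on $Z$ give

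$$\underline F_K(Y,c_Y^*)\ge\underline F_K(Y,d)\ge\underline F_K(Z,c_Z^*).\qquad □$$

The choice of $d$ matters. The proof in [8] sets out to show the last inequality for every center in $Y$, and that stronger claim is false. For $f=0$, $F'\equiv[-1,1]$, $Z=[0,1]$ and $Y=[0,3/4]$, one has $\underline F_K(Y,0)=-3/8<-1/4=\underline F_K(Z,c_Z^*)$.

**PROPOSITION 2.** *Under (1) with $L<0<U$,*

$$\underline F_K(Y,c^*)=\tfrac12\bigl(\underline F_{LBVF}(Y)+f(c^*)\bigr), \tag{8}$$

*and*

$$\underline f(Y)-\underline F_K(Y,c^*)\le\tfrac12\bigl(\underline f(Y)-\underline F_{LBVF}(Y)\bigr)\le\tfrac18(U-L)(b-a). \tag{9}$$

*Proof.* Adding the two formulas in (4) gives $y_R(c)+y_T(c)=m(a,b)+f(c)$. At $c=c^*$ this is (8), and $f(c^*)\ge\underline f(Y)$ gives the first inequality in (9).

By (2), $m(a,b)$ is a convex combination of $f(a)$ and $f(b)$ minus $-LU(b-a)/(U-L)$. The second inequality follows from $-4LU\le(U-L)^2$. □

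Both inequalities in (9) are equalities when $f$ is constant and $L=-U$. For any $f$ with $L=-U$, one has $(g+h)(x)=Ux$. Then $c^*$ is the evaluation point of the Piyavskii–Shubert method [5, 6], for which (8) is classical.

**COROLLARY 2** ([8, Lemma 3], with an explicit constant). *If $F'$ satisfies the Lipschitz condition $\mathrm w(F'(Y))\le C\,\mathrm w(Y)$ for all $Y\subseteq X$, then*

$$\mathrm w(F_K(Y))-\mathrm w(f(Y))\le\tfrac C4\,\mathrm w(Y)^2.$$

*Proof.* The left side is zero unless $L<0<U$. In that case, apply (9) to $f$ and to $-f$ and add. □

*Example.* Take the example of [8], where $f(x)=x^2-x$, $Y=[0,3/4]$ and $[L,U]=[-1,1/2]$. Then $g(x)=x^2/3$ and $h(x)=x-2x^2/3$. Equation (6) becomes $c-c^2/3=3/8$, so

$$c^*=\tfrac32-\tfrac34\sqrt2\approx0.43934,\qquad \underline F_K(Y,c^*)=g(c^*)-\tfrac38\approx-0.31066.$$

These agree with the values reported there.

## 4. Summary

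For a function of one variable with difference quotients in $[L,U]$, $L<0<U$, the kite bound is $\min\{g(a)-h(c),\,g(c)-h(b)\}$ with $g$ and $h$ nondecreasing. The balancing center is the unique solution of (6), and identity (7) proves that it is optimal. The same representation gives the comparison with the older forms and the halving of the boundary value error. It also gives isotonicity when the derivative enclosure is isotone, and quadratic convergence when that enclosure satisfies a Lipschitz condition.
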